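# Re-scaling Makes Convergence of the Latent Perceptron Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent perceptron of Sokolov, Riezler and Cohen (2015) multiplies each update by a distance between derivations. We ask whether one can tell if it will converge on a given separable sample. For two or more features and symmetric norms as distances, we give a complete answer: convergence is decidable exactly when the norm is rational on integer vectors. With a fixed number of features, the problem is PSPACE-complete for the $\ell_1$ and $\ell_\infty$ distances and without re-scaling. For the Euclidean distance it is undecidable, already with two features, optimal feedback, and constant sample size and relative margin. This holds although the weights stay bounded, and it holds for every order of presentation. With three features it also holds for random initial weights, with no ties in decoding. The result carries over to learning from hope, local and filtered surrogate translations.

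## 1 Introduction

Perceptron training in statistical machine translation (SMT) must cope with hidden derivations: the feedback names a translation, and the learner guesses how to derive it (Liang et al., 2006). Sokolov et al. (2015) study such a learner in the coactive framework of Shivaswamy and Joachims (2012). They also re-scale each update by the distance between the two derivations involved, and observe faster convergence with the Euclidean distance. Their online-to-batch bound applies once training has converged, an event that they call Condition 1. They do not determine when it occurs, and they point to the perceptron cycling theorem as a possible way of relaxing it.

This paper asks whether convergence can be predicted from the sample, and how long one may have to wait for it. The cycling theorem suggests an easy answer. The weights stay bounded, so one should be able to run the algorithm until it stops or repeats itself. We show that the validity of this argument depends on the arithmetic of the distance, and that when it fails, no other decision procedure exists. There are three results:

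- **A dichotomy for distances.** If the re-scaling norm is rational on integer vectors, convergence is decidable. A single irrational value makes it undecidable. For the Euclidean distance, two features suffice and one does not.
- **Robustness.** With three features, undecidability holds for an arbitrarily large fraction of all initial weights in the unit ball. It then depends neither on tie-breaking nor on the order of the examples.
- **Surrogates.** The model-dependent surrogate references used in SMT have the same effect as hidden derivations.

These are worst-case statements about exact arithmetic on constructed samples. They make no claim about typical translation corpora. Section 2 discusses earlier work, Section 3 states the main theorems, and Section 4 treats surrogates. The theorems are proved in the appendix.

## 2 Related Work

Mistake bounds for separable data go back to Novikoff (1962) and, for structured outputs, to Collins (2002). The bounds of Sun et al. (2013) and Sokolov et al. (2015) for latent perceptrons rely on progress at the level of derivations. Gimpel and Smith (2012) describe the non-convex objectives behind such learners. For linear utilities without hidden derivations and with optimal feedback, optimal regret bounds are now known (Sakaue, 2026; Gupta et al., 2026). They concern other algorithms.

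Boundedness of perceptron weights on finite data is the cycling theorem (Block and Levin, 1970; Gelfand et al., 2010). Amaldi and Hauser (2005) give quantitative versions. Our Lemma 3 is a crude bound of this kind, included for completeness.

The closest work is that of Chatziafratis et al. (2019). They show that online gradient descent for soft-margin SVMs can encode polynomial-space computations, using a dimension that grows with the instance. We obtain unrestricted computation from two features and a constant number of examples.

Planar piecewise affine maps can simulate Turing machines (Moore, 1990; Koiran et al., 1994), and so can iterated narrow ReLU networks (Bournez et al., 2026). The classical constructions shift the digits of a real number by expanding and contracting it. A perceptron can only translate its weights, so it is a piecewise isometry in the sense of Goetz (2000). Moreover, its decisions depend only on the direction of the weight vector, and no update has a positive inner product with that vector. Most of our construction serves to meet these constraints.

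We borrow three ideas: two-counter machines (Minsky, 1967), storing a count as an irrational rotation (as in Ambainis and Watrous, 2002), and reading the bits of a bounded counter by comparisons (as in Fearnley and Jurdziński, 2015).

## 3 Convergence of the Re-scaled Latent Perceptron

### 3.1 Notation and Background

A *sample* consists of inputs $x_1,\dots,x_T$. Each input comes with a finite list of pairs $(y,h)$ of an output and a derivation, their feature vectors $\phi(x_t,y,h)\in\mathbb Z^d$ written in binary, and a reference $y_t^*$ among the listed outputs. Ties in an $\arg\max$ go to the earlier list entry.

We write $\|\cdot\|$ for the Euclidean norm and $f_1,\dots,f_d$ for the standard basis. Let $R$ be the largest norm of a feature vector, and $H$ the largest number of derivations of one output. A unit vector $w_*$ defines the utility $U(x,y)=\max_h w_*^\top\phi(x,y,h)$. It *separates* the sample with margin $\gamma>0$ if

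$$U(x_t,y_t^*)-U(x_t,y)\ge\gamma\qquad\text{for all } t \text{ and all } y\ne y_t^*.$$

### 3.2 The Algorithm and its Distances

Algorithm 1 is the algorithm of Sokolov et al. (2015) with the strongest possible feedback, the reference itself.

**Algorithm 1** Re-scaled latent perceptron

1. $w\leftarrow0$
2. **for** each epoch, and for $t=1,\dots,T$ **do**
3. &emsp; $(y,h)\leftarrow\arg\max_{(y,h)}w^\top\phi(x_t,y,h)$
4. &emsp; **if** $y\ne y_t^*$ (a *mistake*) **then**
5. &emsp;&emsp; $\bar h\leftarrow\arg\max_{h'} w^\top\phi(x_t,y_t^*,h')$
6. &emsp;&emsp; $g\leftarrow\phi(x_t,y_t^*,\bar h)-\phi(x_t,y,h)$
7. &emsp;&emsp; $w\leftarrow w+\Delta(g)\,g$

We call $\Delta$ *admissible* if it is the constant 1, or a norm with the following properties:

- It is invariant under permutations and sign changes of coordinates.
- It is normalized so that $\Delta(f_1)=1$.
- Its values on $\mathbb Z^d$ are algebraic numbers that can be computed exactly.

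This includes $\ell_\infty$ and $\ell_p$ for all rational $p\ge1$. We call $\Delta$ *rational* if $\Delta(\mathbb Z^d)\subseteq\mathbb Q$, and *irrational* otherwise.

The algorithm *converges* if it makes finitely many mistakes. Let $\mathrm{Conv}(d,\Delta)$ be the problem of deciding this, given a sample and a rational vector that separates it. Condition 1 of Sokolov et al. (2015) is formally weaker. It asks that the predictions made during an epoch agree with those of the weights at the end of that epoch. On the samples of Theorem 1, the two notions coincide.

Besides the cyclic order of line 2, we consider any *fair* order, meaning one that presents each input infinitely often. Reshuffling is fair, and sampling with replacement is almost surely fair.

### 3.3 The Role of Hidden Derivations

Suppose that $H=1$ and $\Delta$ is Euclidean. Every update then has $w^\top g\le0$ and $\gamma\le w_*^\top g\le\|g\|\le2R$. Summing over updates as in Novikoff's argument gives

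$$\gamma\sum\|g\|\le\|w\|\le\Big(\sum\|g\|^4\Big)^{1/2}\le\Big((2R)^3\sum\|g\|\Big)^{1/2}.$$

Hence there are at most $(2R/\gamma)^3$ mistakes.

For $H>1$, line 5 may choose a derivation with $w_*^\top g<0$. The informativeness condition of Sokolov et al. (2015, Equation 2) asks only that some good derivation of the feedback exist. All our samples satisfy it with $\alpha=1$ and no slack. The proof of their regret bound, however, applies the condition to the derivation chosen in line 5. The bound must be read with this stronger hypothesis, which separability does not supply.

### 3.4 Convergence Analysis

**Theorem 1.** *Fix $d\ge1$ and an admissible $\Delta$.*

*(a) If $\Delta$ is rational, then $\mathrm{Conv}(d,\Delta)$ is decidable. If also $d\ge2$ and $\Delta$ is computable in polynomial time, then it is PSPACE-complete.*

*(b) If $\Delta$ is irrational, then the halting problem reduces to $\mathrm{Conv}(d,\Delta)$. The samples of the reduction have two outputs per input and $H\le d+3$. Both $T$ and $R/\gamma$ are bounded by constants depending only on $d$ and $\Delta$. For $d=2$ and the Euclidean distance, $R/\gamma\le7$.*

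*On each sample of either reduction, the weights stay bounded and all fair orders produce the same sequence of updates. An epoch satisfies Condition 1 if and only if it has no mistakes.*

Since $\|f_1+f_2\|_p=2^{1/p}$, the only $\ell_p$ distances with a decidable problem for $d\ge2$ are those with $p=1$ and $p=\infty$. For $d=1$, every admissible distance is rational. Table 1 shows that undecidability needs both hidden derivations and re-scaling.

| | no re-scaling, $\ell_1$, $\ell_\infty$ | $\ell_p$ with rational $1<p<\infty$ |
|---|---|---|
| one derivation per output | always converges | always converges |
| hidden derivations | PSPACE-complete | undecidable |

Table 1: Convergence on separable samples for fixed $d\ge2$.

The theorem also settles the question of waiting time. Consider two features, the Euclidean distance and $R/\gamma\le7$. With one derivation per output there are at most $14^3=2744$ mistakes. With five, the number of epochs of a convergent run has no computable bound in terms of the bit length of the sample, even when $T$ is bounded by a constant. Otherwise, running the algorithm for that many epochs would decide convergence.

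### 3.5 Random Initialization

The proof of Theorem 1(b) starts from exactly known weights and detects an empty counter by an exact tie. A third feature removes the need for both.

**Theorem 2.** *Fix $d\ge3$, an irrational admissible $\Delta$, and $\delta>0$. From an instance of the halting problem one can compute a separable sample with $H\le d+3$, and with $T$ and $R/\gamma$ bounded in terms of $d,\Delta,\delta$, that has the following property. If the initial weights are uniform in the unit ball, then with probability at least $1-\delta$, for all fair orders simultaneously:*

1. *the algorithm converges if and only if the instance halts;*
2. *no two distinct feature vectors of an input ever receive the same score.*

Consequently, no algorithm approximates the probability of convergence within any fixed additive error below $1/2$.

The difficulty is that the simulation does not know its own initial state. It therefore uses the third weight as a tolerance for recognizing an empty counter. Whenever the tolerance proves too coarse, the simulation shrinks it and starts again.

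## 4 Feedback from Surrogate Translations

Now let every output have one derivation and a cost, which plays the role of the translation error rate. The feedback is chosen from the $n$-best list, for some $n\ge2$, in one of the three model-dependent modes compared by Sokolov et al. (2015):

- `local` takes an output of least cost (Liang et al., 2006).
- `filtered` takes the first output that costs less than the prediction, if there is one.
- `hope` maximizes score minus cost (Chiang, 2012).

Ties go to the higher-ranked output. Updates are re-scaled by $\Delta$ and multiplied by a constant rational learning rate $\eta$, which is part of the problem instance.

**Corollary 3.** *For irrational admissible $\Delta$ and each of the three modes, it is undecidable whether finitely many updates are made. This holds for costs in $\{0,1\}$ and samples on which a linear model has zero cost.*

*Proof.* In the samples of Theorem 1(b), the wrong output of each input has a single derivation. Make every derivation an output of its own. Give cost 1 to the wrong one and cost 0 to the others.

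The best-scoring output of cost 0 is then among the top two. Both `local` and `filtered` update towards it exactly when the prediction has cost 1, as Algorithm 1 does. The learning rate only multiplies the trajectory by $\eta$. By Lemma 2 below, the trajectory has a computable bound, so we can choose $\eta$ such that all scores stay in $(-\frac12,\frac12)$. Then `hope` makes the same choices. ∎

## 5 Discussion

The cycling theorem confines the weights to a bounded set. With a rational distance they also lie in a lattice, so they eventually repeat. With an irrational distance, a bounded set can hold unboundedly much information, and hidden derivations let the learner act on it. A guarantee that Condition 1 is reached within a computable number of epochs therefore needs assumptions beyond separability, even if convergence is known to occur.

We leave two questions open. One is whether Theorem 2 holds with two features. The other is whether five derivations can be reduced to two in the planar case.

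## Appendix: Proofs of Theorems

Write $S(g)=\Delta(g)g$. The map $S$ is odd, and $S(ag)=a^kS(g)$ for $a>0$, where $k=1$ if $\Delta\equiv1$ and $k=2$ if $\Delta$ is a norm. Multiplying all features by $Z>0$ and the initial weights by $Z^k$ multiplies the trajectory by $Z^k$. We may therefore construct rational features and clear denominators at the end. All constructions assume $d\ge2$.

If $\Delta$ is irrational, fix $g^\circ\in\mathbb Z^d$ with $\Delta(g^\circ)\notin\mathbb Q$, and let $\theta\in(0,1)$ be the fractional part of $\Delta(g^\circ)$. Otherwise let $\theta=0$. Put $\Theta=\mathbb Q+\mathbb Q\theta$.

### Simulating Register Programs

A *program* has registers $r\in\mathbb R^d$ and finitely many states, one of which is halting. Every other state $q$ has a test $c_q^\top r>\beta_q$, with $c_q\in\mathbb Z^d\setminus\{0\}$ and $\beta_q\in\mathbb Q$. The program follows the edge $(q,+)$ if the test holds and the edge $(q,-)$ otherwise. Each edge has a target state and adds an increment $v\in\Theta^d$ to $r$. A run begins by following a special start edge.

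We fix the following data, independently of the program.

**Test vectors.** Let $C$ be a finite set of allowed test vectors. For each $c\in C$ choose a nonzero integer vector $u_c\perp c$, such that the $u_c$ and the *sign vectors* $\sigma\in\{\pm1\}^d$ all lie on distinct rays from the origin. For $d\ge3$ this is possible for any $C$. For $d=2$ we use only $C=\{\pm f_1,\pm f_2\}$, and let $u_c$ be $c$ rotated by $90^\circ$.

**Directions.** Let $E$ consist of the $f_i$, the sign vectors, the $u_c$, the $-u_c\pm c$, and their negatives. In the irrational case, add all signed permutations of $g^\circ$. Let $\Gamma$ be the $\mathbb Q$-span of $S(E)$. Choose $e_1,\dots,e_m\in E$ such that the $S(e_i)$ form a $\mathbb Q$-basis of $\Gamma$.

We have $\Theta^d\subseteq\Gamma$. Indeed, $S(f_i)=f_i$. Moreover, if $g$ is a signed permutation of $g^\circ$ with $g_i\ne0$, and $g'$ is $g$ with coordinate $i$ negated, then $S(g)-S(g')=2g_i\Delta(g^\circ)f_i$.

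**The separating vector.** Let $\Omega=\{e/\|e\|:e\in E\}$. Choose a rational unit vector $w_*\notin\Omega$ and a rational $\varepsilon>0$ with $\operatorname{dist}(w_*,\Omega)\ge5\varepsilon$. Call $p\ne0$ *aligned* if $\operatorname{dist}(p/\|p\|,\Omega)<\varepsilon$.

The first lemma joins two points by steps that a perceptron could take.

**Lemma 1.** *Let $p\ne p'$ be nonzero points of $\Gamma$, let $v\in\Gamma$, and let $F$ be a finite set of rays. Put $\ell=4m+4$. There are vectors $g_1(\lambda),\dots,g_\ell(\lambda)$, affine in $\lambda$ with rational coefficients, such that the points $p_j(\lambda)=p+\sum_{i\le j}S(g_i(\lambda))$ satisfy:*

1. *$p_\ell(\lambda)=p'+\lambda v$ for all sufficiently small $\lambda\ge0$;*
2. *$p_{j-1}(0)^\top g_j(0)<0$ for $1\le j\le\ell$;*
3. *$p_1(0),\dots,p_{\ell-1}(0)$ are aligned and lie on distinct rays outside $F$.*

*Proof.* **Double steps.** Let $e$ be an aligned integer vector, let $s\in\mathbb Q$, and let $z$ be neither parallel nor orthogonal to $e$. We move from $z$ to $z+sS(e)$ by overshooting and returning.

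Replacing $(e,s)$ by $(-e,-s)$ if necessary, assume $z^\top e<0$. For a large integer $\tau$, put

$$(a,b)=(\tau+s,\ \tau)\ \text{ if }k=1,\qquad (a,b)=\Big(\frac{\tau+s/\tau}2,\ \frac{\tau-s/\tau}2\Big)\ \text{ if }k=2.$$

Then $a,b>0$ and $a^k-b^k=s$, so $S(ae)+S(-be)=sS(e)$.

The first step has $z^\top(ae)<0$ and leads to the turning point $z+a^kS(e)$. As $\tau$ grows, the direction of this point tends to that of $e$. Since $z$ is not parallel to $e$, different values of $a$ give different rays. So for large $\tau$ the turning point is aligned, has a negative inner product with $-be$, and avoids any given finite set of rays.

**A route with distinct points.** Write $p'-p=\sum s_iS(e_i)$ and $v=\sum s_i'S(e_i)$ with rational coefficients. Take an integer $L>\max|s_i|$. Put $z_0=p$ and, for $1\le j\le m$,

$$z_j=z_{j-1}+(s_j+L)S(e_j),\qquad z_{m+j}=z_{m+j-1}-L\,S(e_j).$$

Then $z_{2m}=p'$.

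To see that the $z_j$ are distinct, consider the coordinates of $z_j-p$ in the basis. Their sum strictly increases up to $j=m$ and strictly decreases afterwards. If $i<m<j<2m$, the last coordinates for $z_i$ and $z_j$ are $0$ and $s_m+L>0$. If $1\le i<m$, the first coordinates for $z_i$ and $z_{2m}$ are $s_1+L$ and $s_1$. Finally, $z_0\ne z_{2m}$ by hypothesis.

**General position.** Take $e=(N^{d-1},\dots,N,1)$ for a large integer $N$. Each proper subspace contains at most $d-1$ vectors of this form. We can therefore require that:

- the direction of $e$ is within $\varepsilon/2$ of $f_1$;
- $e$ is orthogonal neither to $p$ nor to any $e_i$;
- $e$ is not parallel to $p$, to $p'$, to any $e_i$, to any $z_i-z_j$ with $i\ne j$, or to any ray of $F$.

Put $z'_j=z_j+tS(e)$ for a large integer $t$. For $i\ne j$, the exterior product

$$z_i'\wedge z_j'=z_i\wedge z_j+t\,(z_i-z_j)\wedge S(e)$$

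vanishes for at most one $t$. Likewise, at most one $t$ makes $z'_j$ parallel to a given ray of $F$, parallel to a given $e_i$, or orthogonal to a given $e_i$ or to $e$. Avoid all these values, and take $t$ so large that every $z_j'$ is aligned. Note that $z'_{2m}$ is not parallel to $e$, because $p'$ is not.

Each of the $2m+2$ legs of

$$p\to z_0'\to z_1'\to\dots\to z_{2m}'\to p'$$

can now be realized by a double step. Choose the turning points one after another, avoiding $F$, the rays of the $z'_j$, and the rays of earlier turning points. This gives properties 2 and 3.

Finally, keep every $\tau$ fixed and replace the coefficients $s_j+L$ by $s_j+L+\lambda s_j'$. The numbers $a,b$ become affine in $\lambda$ and stay positive for small $\lambda$. This gives property 1. ∎

**Lemma 2.** *Given a program with test vectors in $C$ and a rational bound $B$, one can compute a rational $\lambda>0$ and a sample with rational features such that:*

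1. *The number of inputs is at most a constant times the number of states. Each input has a reference with at most $d+3$ derivations and one wrong output with one derivation. The vector $w_*$ separates the sample with margin $2\varepsilon R$.*
2. *Let $\sigma$ be a sign vector, and suppose that the run from $r$ stays in $[-B,B]^d$. Started at $S(\sigma)+\lambda r$ in any fair order, Algorithm 1 converges if and only if the program halts from $r$.*
3. *The weights visited in such a run obey a computable norm bound, and their directions are within $2\varepsilon$ of $\Omega\cup\{w_*\}$. Each of them misclassifies at most one input. No input is misclassified directly after its own update.*
4. *At $w=0$ exactly one input is misclassified. Its update leads to $S(\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$, and it is classified correctly at every $w\neq 0$.*

*If $\Delta$ is rational and computable in polynomial time, the construction takes polynomial time.*

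*Proof.* We may assume that all $\beta_q=0$. To arrange this, store $r-\beta_qc_q/\|c_q\|^2$ in place of $r$ in state $q$, and adjust the increments and $B$ accordingly.

The weights will have the form $p+\lambda r$. The point $p$, called an *anchor*, records the position in the program.

**Anchors.** The halting state gets the anchor $w_*$. A non-halting state $q$ with test vector $c$ gets the anchor $p_q=s_qu_c$, where the $s_q$ are distinct large integers. Its two *landing points* are

$$p_q^\pm=p_q+S(-u_c\pm c)=(s_q-\Delta_\pm)u_c\pm\Delta_\pm c,\qquad \Delta_\pm=\Delta(-u_c\pm c).$$

For fixed $c$, different pairs $(q,\pm)$ give different rays. These rays differ from the ray of $u_c$ and tend to it as $s_q$ grows. So once all $s_q$ exceed a constant, the landing points, the $u_c$ and the points $S(\sigma)$ are aligned and lie on distinct rays. Thus states with the same test share a ray, and become distinguishable by direction after the test.

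For each edge $(q,\pm)$, use Lemma 1 to route $p_q^\pm$ to the anchor of the target state, with $v$ the increment of the edge. Likewise, route each $S(\sigma)$ along the start edge. Each time, let $F$ contain all rays used so far. The points $p_0(\lambda),\dots,p_{\ell-1}(\lambda)$ of these routes are also anchors.

At $\lambda=0$, the non-halting anchors occupy finitely many aligned rays. We give each of these rays an *update list*:

- The ray of $u_c$ has the list $(-u_c-c,\ -u_c+c)$.
- The ray of a route point $p_j(0)$ has the list $(g_{j+1}(\lambda))$.

At $\lambda=0$ we have $p^\top g<0$ for every non-halting anchor $p$ and every $g$ in the list of its ray.

**Cones.** Enclose each of these rays in the interior of a cone

$$\mathcal K=\{w:\ w^\top\nu_i\le0,\ i=1,\dots,d\}$$

with rational, linearly independent $\nu_i$. Make the cones so narrow that they meet only at the origin, and that the unit vectors of each are within $2\varepsilon$ of a single point $\omega\in\Omega$. None of them contains $w_*$.

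To secure the margin, we use the following fact.

(∗) *If $\omega$ is a unit vector with $\|w_*-\omega\|\ge5\varepsilon$, there is a rational unit vector $\mu$ with $w_*^\top\mu\ge2\varepsilon$ and $w^\top\mu<0$ for all unit vectors $w$ within $2\varepsilon$ of $\omega$.*

Indeed, for such $w$,

$$2w^\top(w_*-\omega)=\|w-\omega\|^2-\|w-w_*\|^2\le4\varepsilon^2-9\varepsilon^2.$$

Also, $\mu_0=(w_*-\omega)/\|w_*-\omega\|$ has $w_*^\top\mu_0=\|w_*-\omega\|/2\ge2.5\varepsilon$. So any rational unit vector close enough to $\mu_0$ will do.

**Inputs.** Create one input for each cone. Its reference has derivations with the feature vectors

$$\text{the update list},\qquad M\nu_1,\dots,M\nu_d,\qquad R\mu.$$

Its wrong output has the feature vector $0$ and is listed last. The input is misclassified exactly when all reference derivations have negative scores. In particular, it is classified correctly outside $\mathcal K$ and at $w=0$.

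Choose $M$ large. Then choose $R$ larger than $\sqrt d$ and than the norms of all other feature vectors. We take both so large that

$$\max\{Mw^\top\nu_1,\dots,Mw^\top\nu_d,\ Rw^\top\mu\}<w^\top g<0\tag{1}$$

holds at $\lambda=0$, for every anchor $w$ in the cone and every $g$ in its update list.

These are finitely many strict inequalities. So for a small rational $\lambda>0$, they hold at all points $w=p(\lambda)+\lambda r$ with $p$ an anchor of the cone and $\|r\|_\infty\le B$. Decrease $\lambda$ so that also Lemma 1(1) applies, all $\|g_j(\lambda)\|\le R$, and all points $w_*+\lambda r$ have directions within $\varepsilon$ of $w_*$. Increasing $R$ later preserves all of this.

Add one last input whose wrong output, with feature vector $0$, is listed *first*. Its reference has the feature vectors $\mathbf 1,-f_1,\dots,-f_d,Rw_*$, in this order. For every $w\ne0$, one of the first $d+1$ has a positive score. This gives property 4. Every reference has utility at least $2\varepsilon R$ and every wrong output has utility 0, which gives property 1.

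**Simulation.** Let $w=p(\lambda)+\lambda r$ for a non-halting anchor $p$. By (1), $w$ lies in the interior of the cone of $p$. The input of this cone is the only misclassified one, and line 5 selects a vector from its update list.

At a route point, the update advances the route. At a state anchor, the scores of the two list entries differ by

$$(s_qu_c+\lambda r)^\top\big((-u_c+c)-(-u_c-c)\big)=2\lambda\,c^\top r.$$

So the update leads to $p_q^++\lambda r$ if $c^\top r>0$, and to $p_q^-+\lambda r$ otherwise. After $\ell$ further updates, the weights equal the anchor of the target state plus $\lambda(r+v)$. The start edge is simulated in the same way. At $w_*+\lambda r$ no input is misclassified.

Under a fair order, every pending update is eventually made. This proves property 2. Property 3 follows because there are finitely many anchors and consecutive anchors never share a cone.

**Effectiveness.** All numbers above are real algebraic, so each choice can be made by a terminating search.

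Suppose that $\Delta$ is rational and computable in polynomial time. A route has a constant number of parameters $L,N,t,\tau$. Each must exceed a threshold of polynomial bit length, determined by that route alone, and avoid polynomially many values. Hence all anchors have polynomial bit length, and the angles between their distinct rays are at least $2^{-\mathrm{poly}}$. The $\nu_i$, $M$, $R$ and $\lambda$ can then be computed with polynomial bit length as well. ∎

### Proof of Theorem 1

**The final assertions.** Both reductions below use Lemma 2 with initial registers $r=0$. Boundedness and independence of the order follow from its properties 3 and 4.

An epoch without mistakes satisfies Condition 1. Conversely, suppose that an epoch with a mistake satisfies it. The final weights misclassify at most one input, so the epoch has exactly one mistake. That input is then still misclassified directly after its own update, a contradiction.

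**Part (b).** There is a fixed machine $\mathcal M$ with two nonnegative integer counters for which the set of $n\ge1$ such that $\mathcal M$ halts from $(n,0)$ is complete for the recursively enumerable sets (Minsky, 1967, Chapter 14). Its instructions increment a counter, or test it for zero and decrement it if it is nonzero.

Identify $(0,1]$ with $\mathbb R/\mathbb Z$, and represent the value $j$ of counter $i$ by $r_i\equiv j\theta$. The instructions become:

- *Increment* (rotate forward): add $\theta$, then subtract 1 if $r_i>1$.
- *Decrement* (rotate backward): subtract $\theta$, then add 1 unless $r_i>0$.
- *Zero test:* since $\theta$ is irrational, $j=0$ exactly when $r_i=1$, that is, when the test $-r_i>-1$ fails.

The start edge adds $(n\theta-\lfloor n\theta\rfloor,\,1,\,0,\dots,0)$. This program halts exactly when $\mathcal M$ does. It has a constant number of states, uses the test vectors $\pm f_1,\pm f_2$, and keeps its registers in $[-2,2]$. Lemma 2 gives the reduction, with $R/\gamma\le1/(2\varepsilon)$.

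For the Euclidean distance in the plane, take $g^\circ=(1,1)$. Then $\Omega$ consists of the eight directions at multiples of $45^\circ$. The vector $w_*=(12/13,5/13)$ has distance more than $0.38>5/14$ from $\Omega$. So $\varepsilon=1/14$ is allowed, and $R/\gamma\le7$.

**Part (a), hardness.** It is PSPACE-complete to decide whether a given deterministic Turing machine, confined to a given binary tape $b_0,\dots,b_{N-1}$, halts. Keep its state and head position in the program state. Store the tape as $r_1=\sum b_j2^j$, with $r_2=0$.

To access cell $i$, run through $j=N-1,\dots,i+1$, and move $2^j$ from $r_1$ to $r_2$ whenever $r_1>2^j-\frac12$. Now $b_i=1$ exactly when $r_1>2^i-\frac12$. Rewrite the cell by adding $0$ or $\pm2^i$, and move the higher bits back from $r_2$ in the same way. The program has polynomial size and registers in $[0,2^N]$, so Lemma 2 gives a polynomial-time reduction.

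**Part (a), decidability and membership.** We use an explicit form of the cycling theorem.

**Lemma 3.** *Let $V\subset\mathbb Z^d$ consist of vectors of norm at most $D$, where $D\ge1$, and put $\Lambda=(dD^2)^d$. If $w_0=0$ and $w_{s+1}=w_s+v_s$ with $v_s\in V$ and $w_s^\top v_s\le0$, then $\|w_s\|\le(3\Lambda)^{2^d}$ for all $s$.*

*Proof.* It suffices to bound a term $W=w_t$ whose norm is at least that of all earlier terms. Put $A_0=1$ and $A_{j+1}=3\Lambda A_j^2$, so that $A_j=(3\Lambda)^{2^j-1}$. The subspaces

$$\mathcal L_j=\operatorname{span}\{v\in V:\ |W^\top v|\le A_j\}$$

increase with $j$, so $\mathcal L_j=\mathcal L_{j+1}$ for some $j\le d$. Let $P$ be the orthogonal projection onto this subspace, and put $\rho=\sqrt\Lambda A_j\ge D$.

We claim that $\|PW\|\le\rho$. If $\mathcal L_j\ne\{0\}$, choose a basis among the vectors that define it. Its Gram matrix has determinant at least 1 and trace at most $dD^2$. Its least eigenvalue is therefore at least $(dD^2)^{1-d}$, and $\|PW\|^2\le dA_j^2(dD^2)^{d-1}\le\rho^2$.

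Suppose that some step before time $t$ lies outside $\mathcal L_j$, and let $v=v_s$ be the last one. Since $v\notin\mathcal L_{j+1}$, we have $|W^\top v|>3\rho^2$.

Put $u=W-w_{s+1}\in\mathcal L_j$. The vectors $W$ and $w_{s+1}$ have the same component orthogonal to $\mathcal L_j$. Hence $\|Pw_{s+1}\|\le\|PW\|$, and $\|u\|\le2\rho$.

Now $w_s=W-u-v$. From $w_s^\top v\le0$ we get

$$W^\top v\le u^\top v+\|v\|^2\le3\rho^2.$$

From $\|w_s\|\le\|W\|$ we get $W^\top(u+v)\ge0$, and so

$$W^\top v\ge-(PW)^\top u\ge-2\rho^2.$$

This is a contradiction. Therefore $W\in\mathcal L_j$, and $\|W\|\le\rho\le(3\Lambda)^{2^d}$. ∎

A sample has only polynomially many possible updates $S(g)$. Each update that is made satisfies $w^\top S(g)\le0$, by line 3. If $\Delta$ is rational, multiply the possible updates by a common denominator and apply Lemma 3. The weights then range over a set of computable finite size.

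Run the algorithm for that many epochs. If none is free of mistakes, the weights at the start of some epoch have recurred, and mistakes continue forever. This decides convergence. For fixed $d$ and polynomial-time $\Delta$, the weights and the epoch counter need only polynomially many bits. ∎

### Proof of Theorem 2

**A program for unknown initial registers.** We first give a program that, from *every* $r\in(-1,1)^d$, halts exactly when $\mathcal M$ halts from $(n,0)$.

For $i=1,2$, call $r_i$ *marked* if $r_3/4<r_i\le r_3/2$. Two tests decide this. Compute a rational $\zeta$ with $0<\zeta<\min_{1\le j\le n}\operatorname{dist}(j\theta,\mathbb Z)$. The program is:

0. Add 1 to each of $r_1,r_2,r_3$ that is not positive. Rotate $r_3$ forward until $r_3\le\zeta$.
1. Rotate $r_1$ and $r_2$ forward until each is marked, and call the resulting values their *base positions*. Then add $n\theta-\lfloor n\theta\rfloor$ to $r_1$, and subtract 1 if $r_1>1$.
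2. Simulate $\mathcal M$ from its initial state. Increment and decrement by rotating, and regard a counter as zero when its register is marked. Halt if $\mathcal M$ halts. If an increment leaves $r_i$ marked, go to step 3.
3. Rotate $r_3$ forward until $r_3\le r_i$, and return to step 1.

Each "rotate until" loop ends, because forward orbits of an irrational rotation are dense. The number of states and the set of test vectors do not depend on $n$, and the registers stay in $[-2,2]$.

During step 2, a counter of value $j$ sits at its base position plus $j\theta$, and the positions representing $1,\dots,j$ are unmarked. This holds initially because the marked interval has length $r_3/4<\zeta$. It is preserved because an increment that would violate it ends the simulation. Hence all zero tests are correct, and the program halts only if $\mathcal M$ does.

Conversely, suppose that $\mathcal M$ halts and that its counters never exceed $J$. A jump to step 3 at counter value $j\ge1$ implies $\operatorname{dist}(j\theta,\mathbb Z)<r_3/4$. Step 3 at least halves $r_3$, since $r_i$ was marked. As $\min_{1\le j\le J}\operatorname{dist}(j\theta,\mathbb Z)>0$, step 3 occurs only finitely often. The last simulation runs to completion.

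**Entering the simulation.** Choose $\varepsilon$ so small that the set $\mathcal B$ of unit vectors within $6\varepsilon$ of $\Omega\cup\{w_*\}$ has normalized measure at most $\delta/2$. Apply Lemma 2 to the program above.

Triangulate the boundary of the unit $\ell_1$ ball with rational vertices, refining its facets, so that the radial projection of each simplex to the sphere has diameter at most $\varepsilon$. The *entry cones* are the cones over those $(d-1)$-simplices whose projections are not contained in $\mathcal B$. They have disjoint interiors and cover all directions outside $\mathcal B$. Their directions are more than $5\varepsilon$ from $\Omega\cup\{w_*\}$. So, apart from the origin, they avoid the cones of Lemma 2 and all weights visited during a simulation.

Each entry cone $\mathcal K=\{w:w^\top\nu_i\le0,\ i=1,\dots,d\}$ lies in a closed orthant. Hence some sign vector $\sigma$ has $w^\top\sigma=-\|w\|_1$ on $\mathcal K$. Obtain $\mu$ from (∗), applied to a unit vector of $\mathcal K$ outside $\mathcal B$. Add an input whose reference has the feature vectors

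$$\sigma,\qquad M'\nu_1,\dots,M'\nu_d,\qquad R\mu,$$

and whose wrong output has the feature vector $0$ and is listed last.

This input is misclassified exactly in the interior of $\mathcal K$, and no other input is misclassified there. At each interior point, $\sigma$ is the best reference derivation once $M'$ and $R$ are large enough. By continuity of measure, there are thresholds for $M'$ and $R$, independent of $n$, beyond which this holds for all directions in the entry cones except a set of measure at most $\delta/2$. Fix such an $M'$. Increase $R$ throughout the sample beyond its threshold and beyond all other feature norms. The margin is still at least $2\varepsilon R$, and the number of inputs is bounded independently of $n$.

Finally, multiply all features by an integer $Z$ that clears denominators and satisfies $Z^2\lambda\ge1$. In the units used before this scaling, an initial vector in the open unit ball equals $\lambda r$ with $\|r\|<1$. With probability at least $1-\delta$, its first update in any fair order takes it to $S(\sigma)+\lambda r$ for some sign vector $\sigma$. Lemma 2 now gives the first claim.

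For the second claim, all reachable weights lie in $w_0+G$, where $w_0$ is the initial vector and $G$ is the countable group generated by the possible updates. A tie between distinct feature vectors thus confines $w_0$ to one of countably many hyperplanes. This event has probability zero. ∎

## References

Edoardo Amaldi and Raphael Hauser. 2005. Boundedness theorems for the relaxation method. *Mathematics of Operations Research*, 30(4).

Andris Ambainis and John Watrous. 2002. Two-way finite automata with quantum and classical states. *Theoretical Computer Science*, 287(1).

Henry D. Block and Simon A. Levin. 1970. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the American Mathematical Society*, 26(2).

Olivier Bournez, Johanne Cohen, and Adrian Wurm. 2026. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840.

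Vaggos Chatziafratis, Tim Roughgarden, and Joshua R. Wang. 2019. On the computational power of online gradient descent. In *COLT*.

David Chiang. 2012. Hope and fear for discriminative training of statistical translation models. *Journal of Machine Learning Research*, 13.

Michael Collins. 2002. Discriminative training methods for hidden Markov models: Theory and experiments with perceptron algorithms. In *EMNLP*.

John Fearnley and Marcin Jurdziński. 2015. Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation*, 243.

Andrew E. Gelfand, Yutian Chen, Max Welling, and Laurens van der Maaten. 2010. On herding and the perceptron cycling theorem. In *NIPS*.

Kevin Gimpel and Noah A. Smith. 2012. Structured ramp loss minimization for machine translation. In *NAACL*.

Arek Goetz. 2000. Dynamics of piecewise isometries. *Illinois Journal of Mathematics*, 44(3).

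Anupam Gupta, Guru Guruganesh, Honghao Lin, Vahab Mirrokni, Renato Paes Leme, and David P. Woodruff. 2026. Optimal and efficient online inverse optimization. arXiv:2610.08735.

Pascal Koiran, Michel Cosnard, and Max Garzon. 1994. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132.

Percy Liang, Alexandre Bouchard-Côté, Dan Klein, and Ben Taskar. 2006. An end-to-end discriminative approach to machine translation. In *COLING-ACL*.

Marvin Minsky. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Cristopher Moore. 1990. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 64(20).

Albert B. J. Novikoff. 1962. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 12.

Shinsaku Sakaue. 2026. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978.

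Pannaga Shivaswamy and Thorsten Joachims. 2012. Online structured prediction via coactive learning. In *ICML*.

Artem Sokolov, Stefan Riezler, and Shay B. Cohen. 2015. A coactive learning view of online structured prediction in statistical machine translation. In *CoNLL*, pages 1–11.

Xu Sun, Takuya Matsuzaki, and Wenjie Li. 2013. Latent structured perceptrons for large scale learning with hidden information. *IEEE Transactions on Knowledge and Data Engineering*, 25(9).
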